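# A Simpler Proof of the Truth-Telling Equilibrium in Collaborative Inference for Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning (VFL), predictions are computed from embeddings uploaded by several parties, who may profit from misreporting them. Xing, Zheng and Wu (KDD 2024) proposed to test the distribution of the uploads and to suspend a party who fails the test. Their main theorem states that suitable penalties make truth-telling a Bayesian Nash equilibrium in the long run, among strategies applied identically in every round. It assumes independent embeddings, finite expected utilities, an ex-ante Pareto efficient predictor and valid tests. It also assumes that suspension replaces a party's embedding by a draw from her prior, which strictly hurts her. We give a short, self-contained proof under the same assumptions. One explicit step function replaces the original tuning of penalties against individual strategies. Manipulations that preserve the distribution are excluded by efficiency, and all others by comparing $1/L$ with $1/\sqrt L$, where $L$ measures the height of the step. The proof also repairs the original argument, whose final inequality we show to fail in a game with two parties and two embeddings.

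## CCS CONCEPTS

• **Theory of computation → Algorithmic game theory and mechanism design**.

## KEYWORDS

Collaborative Inference; Mechanism Design; Threshold Penalty; Vertical Federated Learning

## 1 INTRODUCTION

Vertical federated learning lets organizations that hold different features of the same samples make predictions together. Each party converts her features into a local embedding, and a server combines the uploaded embeddings into a prediction. The server never sees the features, so a party with a stake in the prediction can upload whichever embedding suits her.

A single false upload cannot be recognized, but a long sequence of them may have the wrong distribution. The *distribution-based penalty mechanism* of Xing, Zheng and Wu [9] exploits this by applying a two-sample test to each block of uploads. After a rejection, the party is suspended for a time that depends on her historical rejection rate. Their main result [9, Theorem 5.4] says that, under the assumptions recalled in Section 3, some penalty functions make truth-telling a Bayesian Nash equilibrium (BNE) as the number of rounds grows.

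The difficulty is that one penalty function must deter every manipulation, including those whose rejection probability barely exceeds the honest value $\alpha$. The original proof takes a penalty proportional to $Bq^c$, where $q$ is the rejection rate. It finds an exponent for each strategy, takes the supremum of these exponents, and then chooses $B$ large enough for all strategies. These choices are not shown to be finite, and in a small example we find that no $B$ and $c$ satisfy the required inequality.

In this work, we remove the tuning altogether. A rejection costs $L$ blocks of suspension if $q>\alpha$, and nothing otherwise. A party who changes her distribution, however slightly, eventually stays above the threshold, so she is active in less than a $1/(\alpha L)$ share of the rounds. An honest party's excess of rejections is a fair random walk, whose long stays below zero give her an expected share of at least $1/(6\sqrt L)$. For large $L$, the ratio of these shares outweighs any gain from manipulation.

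Our contributions are the following:

- We prove Theorem 5.4 of [9], under its own assumptions and for its full strategy space, with an explicit two-valued penalty function. We use no result of [9], and only textbook probability.
- We show by example that the last step of the original proof can fail, and that a jump of the penalty length at $\alpha$ can be necessary.
- As a complement, we compute the limiting utility of truth-telling under our penalty function.

The proof of the equilibrium consists of identity (1) and Appendices A.2–A.5.

## 2 RELATED WORK

The model, the mechanism and the theorem are due to Xing, Zheng and Wu [9], whose proof is the only earlier one we know. Their design builds on the linking mechanism of Jackson and Sonnenschein [5] (see also the correction [1]), which limits how often each preference may be reported. The observation that efficiency excludes profitable lies with the correct distribution comes from [5] and is Theorem 5.2 of [9]. Our Lemma 5.1 is the same argument in condensed form.

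Punishing an agent whose running average looks suspicious is a classical idea, used by Radner [7] and by Rubinstein and Yaari [8]. Statistical tests have more recently been used for approximately truthful online allocation [10] and for cooperation in repeated games [2]. The classical rules protect honest agents with a tolerance that shrinks over time. This is unavailable here, because the penalty length must be a fixed non-decreasing function of the rejection rate. We use no tolerance, and bound the loss of the honest party instead.

Our probabilistic tools are standard [3]. The bound for the honest party adapts the familiar second-moment estimate, based on Wald's identities, for the time a fair walk stays on one side of zero. The complementary limit uses the arcsine law of Erdős and Kac [4]. A walk that is slowed on one side of zero, as ours is, has a continuous analogue in the oscillating Brownian motion of Keilson and Wellner [6].

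## 3 PRELIMINARIES

We work in the model of [9]. There are $M$ parties. In each round, party $i$ observes a true embedding $t_i\sim f_i$ in a Borel subset $\mathcal T_i$ of a Euclidean space, independently across parties and rounds. A strategy $\sigma$ is a randomized map from true embeddings to uploads in $\mathcal T_i$, applied afresh in every round. We write $f_i^\sigma$ for the distribution of its uploads and $I$ for truth-telling. The server applies a possibly randomized prediction function $h_0$ to its inputs $t'$, and party $i$ receives $u_i(h_0(t');t_i)$. As is implicit in [9], this utility is integrable under every strategy profile.

The function $h_0$ is *ex-ante Pareto efficient* if, under truthful uploads, no other possibly randomized prediction function gives every party at least the same expected utility and some party strictly more.

The mechanism [9, Algorithm 1] repeats the following *cycle* separately for each party $i$.

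1. The party is *active* for a block of $m_i$ rounds, in which her uploads are used for prediction.
2. A two-sample test compares this block with an independently drawn reference sample. The fraction $q_i$ of her tests that have rejected is updated.
3. If the test rejects, she is suspended for $k_i(q_i)$ rounds, in which her uploads are replaced by independent draws from a generator $G_i$.

The *penalty function* $k_i$ is non-negative and non-decreasing on $[0,1]$. Throughout, $G_i\sim f_i$.

Let $\beta_i(g)$ be the rejection probability for a block drawn i.i.d. from $g$, and let $\alpha_i=\beta_i(f_i)$. The test is *valid* if $\beta_i(g)>\alpha_i$ for every $g\ne f_i$. This is validity as it is explained in words in [9, Section 5.2] and used in the proof there.

Since a BNE concerns unilateral deviations, we fix a party $i$, let the others be truthful, and usually drop the index $i$. Let $U(\sigma)$ be her expected utility in a round in which she is active, and $P$ her expected utility in a round in which she is suspended. Put
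$$D(\sigma)=U(\sigma)-P,\qquad D^*=\sup_\sigma D(\sigma),\qquad \beta_\sigma=\beta_i(f_i^\sigma).$$
The problem is *feasible* if $D(I)>0$ for every party.

Let $U^n(\sigma)$ be her expected per-round utility over the first $n$ rounds of the mechanism, and $a_n(\sigma)$ the expected share of these rounds in which she is active. Who is active in a round is determined by earlier rounds. Moreover, every other party $j$ contributes a fresh input with law $f_j$, whether suspended or not. Conditioning on the past therefore gives
$$U^n(\sigma)=P+a_n(\sigma)\,D(\sigma).\tag{1}$$
Her schedule is determined by her test outcomes, which are i.i.d. Bernoulli$(\beta_\sigma)$. Hence $a_n(\sigma)$ depends on $\sigma$ only through $\beta_\sigma$.

As in [9], truth-telling *converges to a BNE* if no party has a strategy $\sigma$ that outperforms $I$ as $n\to\infty$, with $\sigma$ and the penalty functions held fixed.

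## 4 ITEM ALLOCATION GAME

We first examine a small game that shows what shape the penalty function needs. This section is not used in the proof of the main theorem.

Two parties compete for one item. Each true embedding is uniform on $\mathcal T_i=\{1,2\}$. The server selects the party with the larger upload, breaking ties with a fair coin. The winner receives $t_i$ and the loser receives $0$. This rule maximizes total utility, so it is ex-ante Pareto efficient. The problem is feasible, since $U(I)=7/8$ and $P=3/4$.

Take $m=2$, and let the test reject when the two uploads are equal. If each upload is $2$ with probability $p$, the rejection probability is $\frac12+2(p-\frac12)^2$. The test is thus valid, with $\alpha=\frac12$.

The proof in [9] replaces the rejection rate by its limit. Up to the normalizing factor $P$, its condition (6) then reads
$$\frac{D(\sigma)}{1+\beta_\sigma k(\beta_\sigma)/m}\le\frac{D(I)}{1+\alpha k(\alpha)/m}\qquad\text{for all }\sigma,\tag{2}$$
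and it is asserted to hold for some $k(q)=mBq^c$.

**Theorem 4.1.** *In the item allocation game with the above test, (2) fails for every penalty function that is differentiable at $\alpha$. Moreover, if $k$ is integer-valued and continuous at $\alpha$, then $\lim_n U^n(\sigma)>\lim_n U^n(I)$ for some strategy $\sigma$.*

The reason is that lying with probability $\varepsilon$ brings a gain of order $\varepsilon$, but raises the rejection probability only by order $\varepsilon^2$. In this game the number of suspended rounds must therefore jump at $\alpha$. We next show that a single jump suffices in general.

## 5 METHODOLOGY

By (1), we need to compare $a_n(\sigma)D(\sigma)$ with $a_n(I)D(I)$. Section 5.1 collects two facts that do not involve the penalty, and Section 5.2 controls the active shares.

### 5.1 Theoretical Basis

The first fact handles the manipulations that a test cannot see.

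**Lemma 5.1.** *If $h_0$ is ex-ante Pareto efficient and $f_i^\sigma=f_i$, then $D(\sigma)\le D(I)$.*

The second fact shows that we need not assume bounded utilities or a non-degenerate test level.

**Lemma 5.2.** *For a feasible problem with a valid test, $0<\alpha<1$ and $0<D^*<\infty$.*

### 5.2 Threshold Penalty Mechanism

For a positive integer $L$, consider the penalty function
$$k(q)=\begin{cases}0,&q\le\alpha,\\ Lm,&q>\alpha.\end{cases}\tag{3}$$

This choice settles (2) in one line. Lemma 5.1 covers $f_i^\sigma=f_i$, and for every other strategy the left side is at most $D^*/(\alpha L)$ while the right side is $D(I)$. However, an honest party's rejection rate keeps crossing $\alpha$, so it cannot be replaced by its limit. Part (b) below supplies the estimate that a rigorous proof needs.

**Lemma 5.3.** *Let $0<\alpha<1$.*

*(a) If an integer-valued penalty function $k$ is constant near $\beta_\sigma$, then $a_n(\sigma)\to 1/(1+\beta_\sigma k(\beta_\sigma)/m)$.*

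*(b) Under (3), $\liminf_n a_n(I)\ge 1/(6\sqrt L)$.*

**Theorem 5.4.** *In the model of Section 3, suppose that the problem is feasible, the tests are valid, $h_0$ is ex-ante Pareto efficient, and $G_i\sim f_i$ for all $i$. Give each party the penalty function (3), with her own $m$ and $\alpha$ and any integer*
$$L\ge\left(\frac{6D^*}{\alpha D(I)}\right)^2.\tag{4}$$
*Then, for every party and every strategy $\sigma$,*
$$U^n(\sigma)\le U^n(I)\quad\text{for all sufficiently large }n.$$
*In particular, truth-telling converges to a BNE.*

The penalty function depends on neither the strategy nor the horizon, and the inequality has no error term. How large $n$ must be may depend on $\sigma$, in agreement with [9], where the limit is taken for each strategy separately.

Lemma 5.3(b) gives only a lower bound, which is all the comparison requires. For completeness, we record that the utilities being compared also have limits.

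**Proposition 5.5.** *In the setting of Theorem 5.4,*
$$\lim_{n\to\infty}U^n(\sigma)=\begin{cases}P+D(\sigma)/\sqrt{1+\alpha L},&f_i^\sigma=f_i,\\[2pt] P+D(\sigma)/(1+\beta_\sigma L),&f_i^\sigma\ne f_i.\end{cases}$$

By Theorem 5.4, truth-telling is an exact BNE for these limiting utilities. The formula also shows that an honest party is often suspended when $\alpha L$ is large. Neither the theorem of [9] nor ours asserts that this cost is small.

## 6 CONCLUSION

We have proved the equilibrium theorem for the distribution-based penalty mechanism with a single step penalty placed at the honest rejection probability. All manipulations that change the distribution eventually face the same penalty, so no tuning against individual strategies is needed. The item allocation game shows that the jump cannot be avoided in general. As in [9], the result concerns strategies applied identically in every round, and does not address parties who adapt to their test history.

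## A PROOFS OF RESULTS

We use the strong law of large numbers and the central limit theorem for i.i.d. Bernoulli variables. We also use optional stopping [3]: if $Y$ is a submartingale and $\tau$ is a bounded stopping time with $\tau\ge r$, then $\mathbb E Y_r\le\mathbb E Y_\tau$, with equality for a martingale. We write $x^-=\max\{-x,0\}$.

### A.1 Proof for Theorem 4.1

*Proof.* Let $\sigma_\varepsilon$ upload $2$ with probability $\varepsilon$ when the true embedding is $1$, and be truthful otherwise. Such a lie raises the winning probability from $1/4$ to $3/4$, so
$$D(\sigma_\varepsilon)=\frac{1+2\varepsilon}{8},\qquad \beta_{\sigma_\varepsilon}=\frac{1+\varepsilon^2}{2}.$$
If $k$ is differentiable at $\frac12$, the left side of (2) divided by the right side is $(1+2\varepsilon)(1+O(\varepsilon^2))$. This exceeds $1$ for small $\varepsilon>0$.

If $k$ is integer-valued and continuous at $\frac12$, it is constant near $\frac12$, so the same calculation applies. For small $\varepsilon$, identity (1) and Lemma 5.3(a) identify the two sides of (2) with $\lim_n U^n(\sigma_\varepsilon)-P$ and $\lim_n U^n(I)-P$. □

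### A.2 Proof for Lemma 5.1

*Proof.* Consider the prediction function that applies $\sigma$ to $t_i$, obtaining $t_i'$, and outputs $h_0(t_i',t_{-i})$. Under truthful uploads it gives party $i$ the utility $U(\sigma)$. Every other party has the same expected utility as under $h_0$, because $(t_i',t_{-i})$ has the same law as $(t_i,t_{-i})$. Efficiency forces $U(\sigma)\le U(I)$. □

### A.3 Proof for Lemma 5.2

*Proof.* Since $D(I)>0$, the law $f_i$ is not a point mass. Choose a set $A$ with $0<f_i(A)<1$, and let $g=f_i(\cdot\mid A)$. Then $g\ne f_i$ and $g\le f_i/f_i(A)$, so
$$\alpha<\beta_i(g)\le\min\{1,\ \alpha/f_i(A)^m\}.$$
Hence $0<\alpha<1$.

Clearly $D^*\ge D(I)>0$. If $D^*=\infty$, choose strategies $\sigma_l$ with $U(\sigma_l)\ge2^l$ for $l\ge1$. Their mixture with weights $2^{-l}$ is a strategy whose utility is not integrable, a contradiction. □

### A.4 Proof for Lemma 5.3

*Proof.* (a) The rejection rate tends to $\beta_\sigma$ almost surely, so all but finitely many rejections cost $k(\beta_\sigma)$ rounds. The first $j$ cycles thus last $j(m+\beta_\sigma k(\beta_\sigma))+o(j)$ rounds, of which $jm$ are active. Cycles have bounded length, so the active share converges almost surely to the stated value. Being bounded, it also converges in expectation.

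(b) Let $X_j$ indicate that test $j$ rejects, and put $S_j=\sum_{l\le j}(X_l-\alpha)$. Under truth-telling this is a mean-zero random walk with step variance $v=\alpha(1-\alpha)>0$. Test $j$ can cause a suspension only if $S_j>0$. Define
$$N=\lfloor n/(2m)\rfloor,\qquad r=\lfloor N/L\rfloor,\qquad \tau=\min\bigl(\{j\ge r:S_j>0\}\cup\{N\}\bigr).$$
At most $r$ suspensions precede block $\tau$, so this block ends by round $mN+Lmr\le n$. Therefore $a_n(I)\ge m\,\mathbb E\tau/n$. To bound $\mathbb E\tau$, observe that
$$\mathbb E S_r^-\ \le\ \mathbb E S_\tau^-\ \le\ \sqrt{\mathbb E S_\tau^2\cdot\mathbb P(\tau=N)}\ \le\ \sqrt{v/N}\;\mathbb E\tau .$$
The first step is optional stopping for the submartingale $S_j^-$. The second is Cauchy–Schwarz, since $S_\tau^-=0$ unless $\tau=N$. The third uses $\mathbb P(\tau=N)\le\mathbb E\tau/N$ and $\mathbb E S_\tau^2=v\,\mathbb E\tau$, which is optional stopping for the martingale $S_j^2-vj$.

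By the central limit theorem and Fatou's lemma, $\liminf_r\mathbb E S_r^-/\sqrt{vr}\ge1/\sqrt{2\pi}>1/3$. For large $n$ we thus have $\mathbb E\tau\ge\sqrt{rN}/3$, and
$$a_n(I)\ge\frac{m\sqrt{rN}}{3n}\longrightarrow\frac1{6\sqrt L}.\qquad\square$$

### A.5 Proof for Theorem 5.4

*Proof.* By Lemma 5.2, an integer $L$ satisfying (4) exists and Lemma 5.3 applies. By (1), it suffices to show that $a_n(\sigma)D(\sigma)\le a_n(I)D(I)$ for large $n$.

If $f_i^\sigma=f_i$, then $a_n(\sigma)=a_n(I)$, and Lemma 5.1 gives the inequality for every $n$. Otherwise $\beta_\sigma>\alpha$ by validity, and Lemma 5.3 together with (4) gives
$$\lim_n a_n(\sigma)D(\sigma)=\frac{D(\sigma)}{1+\beta_\sigma L}<\frac{D^*}{\alpha L}\le\frac{D(I)}{6\sqrt L}\le\liminf_n a_n(I)D(I).\qquad\square$$

### A.6 Proof for Proposition 5.5

*Proof.* By (1) and Lemma 5.3(a), it remains to show that $a_n(I)\to(1+\alpha L)^{-1/2}$. We use the arcsine law [4]: for i.i.d. steps with mean zero and finite positive variance, the fraction of positive terms among the first $j$ partial sums converges in distribution to $W=\sin^2\Theta$, where $\Theta$ is uniform on $[0,\pi/2]$.

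In the notation of A.4, the first $j$ cycles contain $Z_j=\sum_{l\le j}X_l\mathbf 1\{S_l>0\}$ suspensions. Replacing $S_l$ by $S_{l-1}$ in this sum affects only terms with $|S_l|\le1$, whose expected number is $o(j)$ by the central limit theorem. Then replacing $X_l$ by $\alpha$ changes the sum by a mean-zero martingale of variance at most $j$. Hence $Z_j/j\to\alpha W$ in distribution.

Let $J_n$ be the number of cycles completed in $n$ rounds, so that $J_n\ge j$ exactly when $m(j+LZ_j)\le n$. For $x>0$, take $j=\lceil xn/m\rceil$. Since $W$ has no atoms,
$$\mathbb P(mJ_n/n\ge x)\longrightarrow\mathbb P\bigl(x(1+\alpha LW)\le1\bigr).$$
Thus $mJ_n/n$, which lies in $[0,1]$, converges in distribution to $1/(1+\alpha LW)$. The number of active rounds differs from $mJ_n$ by at most $m$, so
$$a_n(I)\longrightarrow\frac2\pi\int_0^{\pi/2}\frac{d\theta}{1+\alpha L\sin^2\theta}=\frac1{\sqrt{1+\alpha L}}.\qquad\square$$
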